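\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dom}{d_{\mathrm{OM}}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\Wd}{W_{\bar d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Exact Limits of the Optimal Matching Distance\\ on Open Sets of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

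\begin{abstract}
The normalized Optimal Matching (OM, or weighted edit) distance between independent Markov chains with kernels $P$ and $Q$ has a limit $\gamma(P,Q)$, which generalizes the Chv\'atal--Sankoff constant. For every alphabet and every metric cost scheme, we determine this limit exactly on a non-empty open set of pairs $(P,Q)$. On that set the independent coupling is optimal: $\gamma$ equals the Ornstein-type transport distance between the two laws. Moreover, up to a tight remainder, the distance between two trajectories is the difference of two scores, each computed from a single trajectory. For rational costs, this holds for almost every $P$ once $Q$ is close enough to a deterministic cycle. For example, the Levenshtein constant between a fair coin and a binary chain with small repetition probability $q$ is exactly $\frac13-\frac q{1+q}$. It follows that $\gamma$ has a phase transition under every cost scheme. We also find all cost schemes for which the Wasserstein lower bound on $\gamma$ is attained by positive kernels. The proofs rest on a finite-size criterion for dependent percolation in an arbitrarily narrow cone.
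\end{abstract}

\medskip
\noindent\textbf{Keywords:} Optimal Matching, edit distance, Chv\'atal--Sankoff constant, Markov chains, optimal coupling, phase transition, dependent percolation.

\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 60K35; secondary 60J10, 60C05, 62H30.

\section{Introduction}

Optimal Matching \cite{abbott} compares two categorical trajectories through the cheapest way of editing one into the other. Khalifa \cite{khalifa} showed that, for a mixture of Markov chains, the usual OM-based clustering methods are governed by the constants
\[
\gamma(P,Q)=\lim_{n\to\infty}\frac1n\dom(X_{1:n},Y_{1:n}),
\]
where $X$ and $Y$ are independent chains with kernels $P$ and $Q$. To know what OM measures, one must know what $\gamma$ is.

Two obstacles are pointed out in \cite[Remarks~2.4 and~2.11]{khalifa}. First, evaluating $\gamma$ contains the Chv\'atal--Sankoff problem \cite{cs}. Second, the natural distance between two laws is the infimum $\gamma^\star(P,Q)$ of the asymptotic OM cost over all stationary couplings, whereas a dataset only supplies the independent coupling. We show that both obstacles disappear on an open part of the parameter space. There, insertions and deletions let two independent trajectories be aligned as cheaply as if they had been optimally coupled.

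\textbf{Contributions.} To a periodic word $\omega\omega\cdots$ we attach a score $F_\theta(x)$, the cost of editing $x$ into a power of $\omega$ when changes of length are priced at $\theta$. Its growth rate $\Psi_P(\theta)$ involves only one chain. Suppose that the concave function $\Psi_P$ has a sharp maximum at $\theta$, and that $Q$ is close to the deterministic chain that spells $\omega\omega\cdots$. Our main result (Theorem~\ref{thm:main}) is that
\[
\dom(X_{1:n},Y_{1:n})=F_\theta(X_{1:n})-F_\theta(Y_{1:n})+O_{\PP}(1),
\]
and hence that
\[
\gamma(P,Q)=\gamma^\star(P,Q)=\Psi_P(\theta)-\Psi_Q(\theta).
\]
The second display is an identity on an open set, with no error term in the noise level of $Q$. The condition on $P$ holds on a non-empty open set for every cost scheme, and almost everywhere for rational costs (Proposition~\ref{prop:regular}).

We deduce rational formulas for binary Levenshtein and longest common subsequence (LCS) constants (Corollary~\ref{cor:binary}). We show that the Wasserstein lower bound of \cite{khalifa} is attained on an open set if some substitution costs as much as a deletion plus an insertion, and by no positive kernels otherwise (Corollary~\ref{cor:wass}). We also show that $\gamma$ is not real-analytic, whatever the costs (Corollary~\ref{cor:transition}).

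\textbf{Related Work.} For two random sequences of equal length, the available results are numerical bounds \cite{bilardi,rosenfeld}, large-alphabet asymptotics \cite{klm}, and the bounds through stationary laws in \cite{khalifa}. Exact limits are known when one sequence is so much longer that it contains the other, and in the Bernoulli matching model, where the match indicators are made independent \cite{boutet,majumdar}. We know of no pair of positive kernels for which $\gamma$ has been determined before.

The closest exact result is that of Bukh and Cox \cite{bukhcox}, who analyze the LCS of a uniform random word and a \emph{deterministic} periodic word; see also \cite{mld}. They show that the limit is computable and piecewise linear in the ratio of the lengths. The piecewise linearity used in Proposition~\ref{prop:regular} is the dual form of theirs, for general costs. Our theorem concerns what happens when the periodic word is replaced by a source of positive entropy and full support.

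Our method belongs to the theory of dependent percolation built around Winkler's problems. G\'acs \cite{gacs} proved that two sparse random binary sequences can, with positive probability, be made complementary by deleting zeros. For i.i.d.\ binary letters and LCS costs, Corollary~\ref{cor:wass}(i) is essentially a translation of that theorem. Basu and Sly \cite{basusly} proved a general embedding theorem of the same kind. Both works use that typical stretches can be matched at very unequal lengths. This fails for general OM costs, where the available slopes may form an arbitrarily narrow cone. We therefore prove a new criterion (Theorem~\ref{thm:criterion}). From G\'acs we take the picture of rare walls crossed through less rare holes. From Basu and Sly we take the idea of propagating a tail bound on conditional crossing probabilities by making many attempts at each wall. The gluing of slanted crossings is classical \cite{durrett}.

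\textbf{Outline.} Section~\ref{sec:score} studies the score $F_\theta$. Section~\ref{sec:exact} contains the main theorem and its consequences, and Section~\ref{sec:criterion} the percolation criterion. The proofs occupy Section~\ref{sec:proofs}.

\section{The Optimal Matching Distance to a Periodic Word}
\label{sec:score}

\subsection{Costs, Alignments, and Couplings}

Let $\Sigma$ be a finite alphabet with at least two letters, $\Sigma^\star$ the set of finite words, and $\bot$ a gap symbol.

\begin{assumption}[Metric costs]
The costs come from a metric $\bar d$ on $\Sigma\cup\{\bot\}$. Substituting $b$ for $a$ costs $c_{\sub}(a,b)=\bar d(a,b)$, and inserting or deleting $a$ costs $\delta(a)=\bar d(a,\bot)$.
\end{assumption}

This is the standing assumption of \cite{khalifa}. We draw an alignment of $x$ and $y$ as a path from $(0,0)$ to $(|x|,|y|)$. A horizontal, vertical or diagonal step into $(i,j)$ costs $\delta(x_i)$, $\delta(y_j)$ or $c_{\sub}(x_i,y_j)$, respectively. The least total cost $\dom(x,y)$ is a metric on $\Sigma^\star$. Two such paths that meet in the same grid can \emph{exchange their tails}, and this preserves the sum of their costs.

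For irreducible kernels, the almost sure limit $\gamma(P,Q)$ exists and does not depend on the initial laws \cite[Proposition~2.3]{khalifa}. Put
\[
\gamma^\star(P,Q):=\inf\ \lim_{n\to\infty}\frac1n\E\,\dom(X_{1:n},Y_{1:n}),
\]
where the infimum is over all stationary couplings of the two chains. This is the OM version of the distances of Ornstein \cite{ornstein} and Feldman \cite{feldman}. Clearly $\gamma^\star\le\gamma$. A kernel is \emph{positive} if all its entries are positive, and $\pi_P$ denotes the stationary law of $P$.

\subsection{A Score with a Price on Length}

Fix a word $\omega=\omega_1\cdots\omega_p$ that is primitive, meaning that it is not a power of a shorter word. Let $\bar\delta:=\frac1p\sum_i\delta(\omega_i)$.

\begin{definition}[Score and remainder]
For a \emph{price} $\theta\in[-\bar\delta,\bar\delta]$ and words $x,y$, set
\begin{align}
F_\theta(x)&:=\min_{h\ge0}\bigl\{\dom(x,\omega^h)+\theta(|x|-hp)\bigr\},\label{eq:F}\\
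R_\theta(x,y)&:=\dom(x,y)+\theta(|x|-|y|)-F_\theta(x)+F_\theta(y).\notag
\end{align}
\end{definition}

The score is computed in linear time by a dynamic program with $p$ states.

\begin{lemma}[Properties of the score]
\label{lem:score}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The function $h\mapsto\dom(x,\omega^h)$ is convex. The minimizers in \eqref{eq:F} form an integer interval $H_\theta(x)=[h_-(x),h_+(x)]$, with $h_-(x)\le|x|$. If $\theta=\bar\delta$ then $h_+=\infty$, and if $\theta=-\bar\delta$ then $h_-=0$.
\item $F_\theta(\omega^h)=0$, $F_\theta(xy)\le F_\theta(x)+F_\theta(y)$, and $R_\theta\ge0$. Also $R_\theta(x,\omega^h)=0$ exactly when $h\in H_\theta(x)$. Removing one letter changes $F_\theta$ and $R_\theta$ by a bounded amount.
\item There is $M\ge1$, independent of $\theta$, such that the word $\Omega:=\omega^M$ satisfies
\[
F_\theta(x\Omega\,\Omega y)=F_\theta(x\Omega)+F_\theta(\Omega y)\qquad\text{for all }x,y\in\Sigma^\star.
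\]
\end{enumerate}
\end{lemma}

\subsection{Regular Kernels}

By the subadditive ergodic theorem, a chain $X$ with irreducible kernel $P$ has an almost sure growth rate
\[
\Psi_P(\theta):=\lim_{n\to\infty}\frac1nF_\theta(X_{1:n}).
\]
It is concave in $\theta$, and is given by the renewal formula \eqref{eq:renewal} below.

\begin{definition}[Regular kernel]
A positive kernel $P$ is \emph{$\omega$-regular} if the one-sided derivatives of $\Psi_P$ on $[-\bar\delta,\bar\delta]$ are bounded away from zero. Equivalently, there are $\theta$ and $c>0$ such that $\Psi_P(\theta')\le\Psi_P(\theta)-c|\theta'-\theta|$ for all $\theta'$. We call this $\theta$ the \emph{price of $P$}.
\end{definition}

\begin{proposition}[Regular kernels are abundant]
\label{prop:regular}
Let $\omega$ consist of $p\ge2$ distinct letters. For every cost scheme, the $\omega$-regular kernels form a non-empty open set. If the costs are rational, this set has full Lebesgue measure.
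\end{proposition}

\section{Exact Limits}
\label{sec:exact}

\subsection{Optimality of the Independent Coupling}

A kernel $Q_0$ is \emph{cyclic with word $\omega$} if $Q_0(a,\sigma(a))=1$ for a map $\sigma:\Sigma\to\Sigma$ whose only cycle is $(\omega_1,\dots,\omega_p)$.

\begin{theorem}[Exact limit of the OM distance]
\label{thm:main}
Let $Q_0$ be cyclic with word $\omega$, and let $P_0$ be $\omega$-regular with price $\theta$. There is a neighborhood of $(P_0,Q_0)$ with the following property. For every pair $(P,Q)$ of irreducible kernels in it, independent chains $X,Y$ with these kernels and any initial laws satisfy:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\dom(X_{1:n},Y_{1:n})=F_\theta(X_{1:n})-F_\theta(Y_{1:n})+R_n$, where $R_n\ge0$ and, for some constant $C$,
\[
\sup_n\PP(R_n>r)\le Cr^{-5}\qquad\text{for all }r\ge1;
\]
\item $\gamma(P,Q)=\gamma^\star(P,Q)=\Psi_P(\theta)-\Psi_Q(\theta)$;
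\item $\E\,\dom(X_{1:n},Y_{1:n})=n\gamma(P,Q)+O(1)$, and $(\dom(X_{1:n},Y_{1:n})-n\gamma(P,Q))/\sqrt n$ converges in law to a centered, possibly degenerate, Gaussian variable.
\end{enumerate}
In particular, for every alphabet and every cost scheme, these statements hold on a non-empty open set of pairs of positive kernels.
\end{theorem}

\begin{remark}[Meaning for clustering]
Consider a mixture with some components near $P_0$ and the others near $Q_0$. Between these two groups, the normalized OM distance estimates the metric $\gamma^\star$, with bias $O(1/n)$. Each such distance also depends, up to a tight error, on just one number per trajectory. Two components near $P_0$ with the same value of $\Psi(\theta)$ therefore have exactly the same limiting distance to every component near $Q_0$.
\end{remark}

\subsection{Closed Forms}

\begin{corollary}[Binary chains]
\label{cor:binary}
Let $\Sigma=\{0,1\}$, $\delta\equiv1$ and $c_{\sub}(0,1)=c\in[1,2]$. Put
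\[
\psi(P):=\sum_{a\in\Sigma}\pi_P(a)\,\frac{P(a,a)+(c-1)P(a,a)^2}{1+P(a,a)}.
\]
For every positive $P$ there is $\varepsilon>0$ such that $\gamma(P,Q)=\psi(P)-\psi(Q)$ whenever $Q(0,0)\le\varepsilon$ and $Q(1,1)\le\varepsilon$.
\end{corollary}

Take for $X$ a fair coin, and let $Y$ repeat its last letter with probability $q$. For all sufficiently small $q$, the cases $c=1$ and $c=2$ give, almost surely,
\[
\frac{\mathrm{Levenshtein}(X_{1:n},Y_{1:n})}n\longrightarrow\frac13-\frac q{1+q},
\qquad
\frac{\mathrm{LCS}(X_{1:n},Y_{1:n})}n\longrightarrow\frac34+\frac q2 .
\]

Let $\Wd$ be the $1$-Wasserstein distance associated with $\bar d$. By \cite[Proposition~2.10]{khalifa},
\begin{equation}
\label{eq:bounds}
\Wd(\pi_P,\pi_Q)\le\gamma(P,Q)\le\sum_{a,b}\pi_P(a)\pi_Q(b)c_{\sub}(a,b).
\end{equation}
Equality on the left means that the limit sees only the time spent in each state, and nothing of the order of the states.

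\begin{corollary}[When the Wasserstein bound is attained]
\label{cor:wass}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that $c_{\sub}(a,b)=\delta(a)+\delta(b)$ for some letters $a,b$. Let $P_0$ be any positive kernel, and let $Q_0$ send every letter to $b$. Then $\gamma(P,Q)=\Wd(\pi_P,\pi_Q)$ for all irreducible $(P,Q)$ near $(P_0,Q_0)$.
\item If there are no such letters, then $\gamma(P,Q)>\Wd(\pi_P,\pi_Q)$ for all positive $P,Q$.
\end{enumerate}
\end{corollary}

The customary scheme, with substitution cost $2$ and $\delta\equiv1$, falls under (i).

\subsection{A Phase Transition}

\begin{corollary}[Non-analyticity]
\label{cor:transition}
For every cost scheme, $\gamma$ fails to be real-analytic on the set of pairs of positive kernels.
\end{corollary}

\begin{remark}[Scope]
The neighborhood given by our proof is very small, and we do not locate the boundary of the set $\{\gamma=\gamma^\star\}$. The theorem says nothing about the diagonal $P=Q$, where the original Chv\'atal--Sankoff constant lies.
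\end{remark}

\subsection{An Extension to Hidden Markov Models}

Periodic words with repeated letters require hidden states. Let $Y_t=\varphi(Z_t)$, where $Z$ is a chain with kernel $Q$ on a finite set $\mathcal Z$ and $\varphi:\mathcal Z\to\Sigma$. Call $Q_0$ cyclic with word $\omega$ if it is the kernel of a map $\sigma:\mathcal Z\to\mathcal Z$ with a single cycle $(z_1,\dots,z_p)$, and $\omega=\varphi(z_1)\cdots\varphi(z_p)$ is primitive.

\begin{theorem}[Hidden cycles]
\label{thm:hmm}
Statements (i)--(iii) of Theorem~\ref{thm:main} hold in this setting, with $\gamma$, $\gamma^\star$ and $\Psi_Q$ defined from the observed process $Y$.
\end{theorem}

\section{A Finite-Size Criterion for Percolation in a Narrow Cone}
\label{sec:criterion}

The \emph{level} of $z=(z_1,z_2)\in\R^2$ is $\ell(z):=z_1+z_2$, its \emph{height} is $z_2$, and its \emph{slope} is $z_2/\ell(z)$. A \emph{path} is a continuous curve, non-decreasing in both coordinates, with endpoints in $\Z^2$. We view its height as a function of the level.

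Let $(U_i)_{i\in\Z}$ and $(V_j)_{j\in\Z}$ be independent i.i.d.\ sequences of symbols from countable sets. For each pair of finite strings $(u_{1:i},v_{1:j})$, some paths from $0$ to $(i,j)$ are declared \emph{free}. A path from $z$ to $z'$ is free if its translate is free for $(U_{z_1+1:z_1'},V_{z_2+1:z_2'})$. We write $z\to z'$ if such a path exists.

\begin{assumption}[Switching]
\label{ass:switch}
If two free paths have a common point, then following the first up to that point and the second afterwards gives a free path.
\end{assumption}

Fix $\lambda>0$ and an integer $K$. Let $h_n$ be the least $j$ such that $0\to(n,j)$, with $h_n=\infty$ if there is none. The ease of crossing a string $u$ of length $n$ is measured by
\[
S(u):=\E\bigl[e^{-\lambda(h_n-Kn)_+}\bigm|U_{1:n}=u\bigr]\in[0,1].
\]
Define $S'(v)$ in the same way, with the two coordinates exchanged. Call a random point $z\in\Z_+^2$ \emph{reversible} if the law of $(z,U_{1:z_1},V_{1:z_2})$ is unchanged when the order of the symbols in both strings is reversed. Deterministic points are reversible.

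\begin{theorem}[Finite-size criterion]
\label{thm:criterion}
Fix $\alpha$ and $\eta>0$ with $[\alpha-4\eta,\alpha+4\eta]\subset(0,1)$, an integer $K\ge\frac1\alpha+\frac1{1-\alpha}$, and $\lambda,A>0$. There is $N_0$, depending only on these numbers, such that the following holds. Suppose that Assumption~\ref{ass:switch} is satisfied and that, for some integer $N\ge N_0$,
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*]
\item $\PP(0\not\to z)\le N^{-15}$ for all $z\in\Z^2$ with $\sqrt N\le\ell(z)\le N^2$ and slope within $4\eta$ of $\alpha$;
\item $\E\,S(U_{1:n})^{-240}\le A$ and $\E\,S'(V_{1:n})^{-240}\le A$ for $1\le n\le N$.
\end{enumerate}
Then there is $C$ such that, for every reversible $z$ and every $r\ge1$, the following holds with probability at least $1-Cr^{-5}$. If $\ell(z)\ge r$ and the slope of $z$ is within $\eta$ of $\alpha$, then $z'\to z''$ for some $z',z''\in[0,z_1]\times[0,z_2]$ with $\ell(z')\le r$ and $\ell(z-z'')\le r$.
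\end{theorem}

\section{Proofs}
\label{sec:proofs}

The proof of Theorem~\ref{thm:criterion}, in Section~\ref{ssec:criterion}, uses nothing from the two subsections before it.

\subsection{Proofs for Section~\ref{sec:score}}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
\emph{(i)} In the grid of $(x,\omega^{h+2})$, take optimal paths from $(0,0)$ to $(|x|,(h+2)p)$ and from $(0,p)$ to $(|x|,(h+1)p)$. They meet, and exchanging their tails gives two alignments of $x$ with $\omega^{h+1}$. This proves convexity. The increments of $h\mapsto\dom(x,\omega^h)$ lie in $[-p\bar\delta,p\bar\delta]$ by the triangle inequality. They equal $p\bar\delta$ for $h\ge|x|$, because an alignment with $\omega^{h+1}$ then inserts an entire copy of $\omega$. The claims on $H_\theta$ follow.

\emph{(ii)} The triangle inequality with the empty word gives
\begin{equation}
\label{eq:mass}
\dom(x,y)\ge\Bigl|\sum_i\delta(x_i)-\sum_j\delta(y_j)\Bigr|.
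\end{equation}
Since $|\theta|\le\bar\delta$, this yields $F_\theta(\omega^h)=0$, and hence the description of the zeros of $R_\theta(x,\omega^h)$. Subadditivity follows by concatenating alignments. The inequality $\dom(x,\omega^h)\le\dom(x,y)+\dom(y,\omega^h)$, for $h\in H_\theta(y)$, gives $R_\theta(x,y)\ge0$. Applying this to $(x,y)$ and $(y,x)$ gives the last claim.

\emph{(iii)} Let $c_{\min}$ be the least positive cost, and take $M>5p\bar\delta/c_{\min}$. Consider a path achieving $F_\theta(x\Omega\Omega y)$. The \emph{priced cost} of a portion with increment $(i,j)$ is its cost plus $\theta(i-j)$. By periodicity, a portion may be replaced by any other that has the same starting point, the same final column, and the same final row modulo $p$. No such replacement lowers the priced cost.

Number the columns from the end of $x$, and call a vertex $(i,j)$ \emph{locked} if $i\equiv j\pmod p$. Consider the portion that crosses one of the two copies of $\Omega$. It can be replaced by fewer than $p$ insertions, $Mp$ exact matches, and fewer than $p$ insertions. So its priced cost is at most $4p\bar\delta$.

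Suppose that this portion has no locked vertex. Then $i-j$ varies by less than $p$ along it. By primitivity, each of the $M$ periods contains a step of positive cost. The priced cost is therefore at least $Mc_{\min}-p\bar\delta>4p\bar\delta$, a contradiction.

Thus there is a locked vertex in each copy of $\Omega$. Between these two vertices the priced cost is non-negative by \eqref{eq:mass}, so that portion can be replaced by exact matches. The new path is optimal and meets column $Mp$ in a row divisible by $p$. Cutting it there gives $F_\theta(x\Omega\Omega y)\ge F_\theta(x\Omega)+F_\theta(\Omega y)$. The reverse inequality is in (ii).
\end{proof}

\paragraph{Cutting a trajectory into blocks.}
Let $\mathcal L\subset\Omega\Sigma^\star\Omega$ be a set of words containing $v_0:=\Omega\Omega$, such that
\begin{equation}
\label{eq:complete}
\text{for every word $x$, there is $j\le4M$ with }\Omega x\omega^j\in\mathcal L.
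\end{equation}
The \emph{anchor} is the state $\omega_p$, or $z_p$ for a hidden chain. Let $\tau_0$ be the first time at which the chain is at the anchor and has just spelled $\Omega$. Call $t>\tau_{k-1}$ \emph{eligible} if the chain is at the anchor at time $t$ and $\Omega X_{\tau_{k-1}+1:t}=u\Omega$ for some $u\in\mathcal L$. Under the \emph{first-time rule}, $\tau_k$ is the first eligible time. Under the \emph{coin rule}, a fair coin is tossed at each eligible time, and $\tau_k$ is the time of the first head. The block $U_k$ is the corresponding word $u$.

The trajectory reads $x_0U_1U_2\cdots$ for some initial word $x_0$. By the strong Markov property, the blocks are i.i.d.\ and independent of $x_0$. By \eqref{eq:complete}, spelling $\omega^{5M}$ (along the cycle, for a hidden chain) forces an eligible time. So $|x_0|$ and $|U_1|$ have exponential tails, locally uniformly over positive kernels and over kernels that charge every transition $a\to\sigma(a)$. The same holds for the length of the block covering a given time, uniformly in that time. Each probability $\PP(U_1=u)$ is a polynomial in the kernel.

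By Lemma~\ref{lem:score}(iii), $F_\theta$ is additive over blocks. Consequently
\begin{equation}
\label{eq:renewal}
\Psi_P(\theta)=\frac{\E F_\theta(U_1)}{\E|U_1|}\qquad\text{for all }\theta\in[-\bar\delta,\bar\delta].
\end{equation}
The function $\theta\mapsto F_\theta(u)$ is concave and $p|u|$-Lipschitz. Its left derivative is $|u|-ph_-(u)$ for $\theta>-\bar\delta$, and its right derivative is $|u|-ph_+(u)$ for $\theta<\bar\delta$. So \eqref{eq:renewal} can be differentiated from either side under the expectation.

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Use the first-time rule with $\mathcal L=\Omega\Sigma^\star\Omega$, and put $G_P(\theta):=\E F_\theta(U_1)$. The one-sided derivatives of $G_P$ are continuous in $P$, uniformly in $\theta$. Hence regularity is an open condition.

Let $P_\varepsilon$ be a cyclic kernel with word $\omega$, modified so that $\omega_p$ is repeated with probability $\varepsilon$. A block with no repetition equals $v_0$ and has score $0$. A block with one repetition is $\omega^i\omega_p\omega^j$ with $i,j\ge M$. Its score is that of $u_*:=\Omega\omega_p\Omega$. Indeed, applying Lemma~\ref{lem:score}(iii) to both sides of $x\Omega\omega^k\cdot\Omega=x\Omega\cdot\Omega\omega^k$ gives $F_\theta(x\Omega\omega^k)=F_\theta(x\Omega)$, and the same argument works on the left.

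For small $\varepsilon$, a block has exactly one repetition with probability $a_\varepsilon\ge\varepsilon/2$. It has $k$ repetitions with probability at most $(C\varepsilon)^k$, and its length is then at most $C(k+1)$. Therefore $G_{P_\varepsilon}(\theta)-a_\varepsilon F_\theta(u_*)$ has Lipschitz constant $O(\varepsilon^2)$. The slopes of $F_\theta(u_*)$ are integers congruent to $1$ modulo $p$, so they are non-zero. For small $\varepsilon$, the derivatives of $G_{P_\varepsilon}$ are thus bounded away from zero. By continuity, all positive kernels near $P_\varepsilon$ are regular.

If the costs are rational, rescale them to be integers. By Lemma~\ref{lem:score}(i), each $F_\theta(u)$ is then affine between consecutive multiples of $1/p$. So $G_P$ has finitely many slopes. Each is a real-analytic function of the positive kernel $P$, since the exponential tails make its defining series converge on a complex neighborhood of $P$. None vanishes identically, because regular kernels exist. Their zero sets therefore have measure zero.
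\end{proof}

\subsection{Proofs for Section~\ref{sec:exact}}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:hmm}]
Theorem~\ref{thm:main} is the case $\mathcal Z=\Sigma$, and its last sentence follows from Proposition~\ref{prop:regular}. The price $\theta$ is fixed, and we drop it from the notation. We only consider kernels $P$ whose entries exceed some fixed $\kappa>0$, chosen below the least entry of $P_0$.

\smallskip
\emph{Step 1: blocks and free paths.} Let $\mathcal L$ be the set of $u\in\Omega\Sigma^\star\Omega$ such that $H(u)$ contains a multiple of $2M$. It contains $v_0$. By Lemma~\ref{lem:score}, $H(\Omega x\Omega\omega^j)\supset H(\Omega x\Omega)+j$ for $j\ge M$, so \eqref{eq:complete} holds. Since $h_-(u)\le|u|$,
\begin{equation}
\label{eq:legal}
\text{every $u\in\mathcal L$ satisfies $R(u,v_0^k)=0$ for some $k\le|u|$.}
\end{equation}

Cut $X$ into blocks $U_1,U_2,\dots$ by the coin rule, and $Y$ into blocks $V_1,V_2,\dots$ by the first-time rule. Extend both sequences to $\Z$ by independent copies. Then
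\begin{equation}
\label{eq:support}
\PP(U_1=u)\ge(\kappa/2)^{|u|}\qquad\text{for every }u\in\mathcal L.
\end{equation}
Let $\varepsilon:=\max_z(1-Q(z,\sigma(z)))$. A bounded number of consecutive $\sigma$-steps forces an eligible time. Hence $\PP(V_1\ne v_0)\le C\varepsilon$ and $\PP(|V_1|>Ck)\le(C\varepsilon)^k$ for $k\ge1$. It follows that, for every $B\ge1$,
\begin{equation}
\label{eq:rare}
\E\bigl[B^{|V_1|};\,V_1\ne v_0\bigr]\longrightarrow0\qquad\text{as }Q\to Q_0.
\end{equation}

Rescale the alignment grid so that every block has unit length. If $x$ and $y$ are concatenations of blocks, every alignment of them costs at least
\[
F(x)-F(y)-\theta(|x|-|y|).
\]
Declare the alignment free if equality holds. This lower bound is additive over the blocks of $x$ and of $y$. So an exchange of tails preserves both the sum of the costs and the sum of the lower bounds. If both paths were free before the exchange, both are free after it. This is Assumption~\ref{ass:switch}. The notion of a free path does not depend on $(P,Q)$.

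\smallskip
\emph{Step 2: the unperturbed pair.} Take $(P,Q)=(P_0,Q_0)$, so that every $V_j$ equals $v_0=\omega^{2M}$. Regularity and \eqref{eq:renewal} give
\[
p\,\E h_-(U_1)<\E|U_1|<p\,\E h_+(U_1).
\]
When $\theta=\pm\bar\delta$, one of these inequalities comes instead from Lemma~\ref{lem:score}(i). Since the sets $H(U_k)$ are intervals and $F$ is additive, we have $0\to(i,j)$ whenever
\[
\sum_{k=1}^ih_-(U_k)\le2Mj\le\sum_{k=1}^ih_+(U_k).
\]
Put $\alpha:=\E|U_1|/(\E|U_1|+|v_0|)$. A point $(i,j)$ has slope $\alpha$ exactly when $2Mj=i\,\E|U_1|/p$. Apply Chernoff's bound to $h_-\le|U_1|$ and to a truncation of $h_+$. It gives $\eta,c>0$ such that $[\alpha-4\eta,\alpha+4\eta]\subset(0,1)$ and
\begin{equation}
\label{eq:chernoff}
\PP(0\not\to z)\le Ce^{-c\ell(z)}\quad\text{for all $z\in\Z_+^2$ with slope within $4\eta$ of $\alpha$.}
\end{equation}

Choose $\lambda>0$ such that $\E e^{480\lambda|U_1|}$ is bounded for $P$ near $P_0$. Then choose an integer $K\ge\frac1\alpha+\frac1{1-\alpha}$ such that $\E e^{240\lambda(|U_1|-K)}\le1$ at $P_0$. Since $R(u,u)=0$, inequality \eqref{eq:support} gives
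\begin{equation}
\label{eq:Sprime}
S'(v_{1:n})\ge\prod_{j=1}^n(\kappa/2)^{|v_j|}\qquad\text{for }v_1,\dots,v_n\in\mathcal L.
\end{equation}
At $P_0$, the numbers $S'(v_0,\dots,v_0)$ are thus positive, and they tend to $1$ with the length of the string by \eqref{eq:chernoff}. Let $s_0>0$ be their infimum, and set $A:=2+s_0^{-240}$. Fix $N\ge N_0(\alpha,\eta,K,\lambda,A)$ so large that \eqref{eq:chernoff} gives (C1) with strict inequality.

\smallskip
\emph{Step 3: perturbation.} Let $(P,Q)\to(P_0,Q_0)$, keeping these constants fixed. The laws of the blocks converge in total variation. Condition (C1) involves finitely many blocks, so it holds near $(P_0,Q_0)$.

Fix $n\le N$. Put $\nu:=\PP(V_1=v_0)$ and $T:=\sum_{i=1}^n|U_i|$. By \eqref{eq:legal}, $S(U_{1:n})\ge\nu^Te^{-\lambda(T-Kn)_+}$. Since $\nu\to1$, the choice of $\lambda$ and $K$ gives
\[
\limsup\E\,S(U_{1:n})^{-240}\le\limsup\E\bigl[\nu^{-240T}\bigl(1+e^{240\lambda(T-Kn)}\bigr)\bigr]\le2.
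\]
In $\E\,S'(V_{1:n})^{-240}$, the string $(v_0,\dots,v_0)$ contributes at most $s_0^{-240}+o(1)$. All other strings together contribute $o(1)$, by \eqref{eq:Sprime} and \eqref{eq:rare}. So (C2) also holds near $(P_0,Q_0)$. Shrink the neighborhood so that $\E|U_1|/(\E|U_1|+\E|V_1|)$ stays within $\eta/2$ of $\alpha$.

\smallskip
\emph{Step 4: conclusion.} Let $z_1$ and $z_2$ be the numbers of complete blocks in $X_{1:n}$ and $Y_{1:n}$. The event $\{z_1=i\}$ is symmetric in $U_1,\dots,U_i$, and likewise for $z_2$, so $z$ is reversible. Outside an event of probability $Ce^{-cn}$, its level is at least $cn$ and its slope is within $\eta$ of $\alpha$.

Let $1\le r\le cn$, and apply Theorem~\ref{thm:criterion}. With probability at least $1-Cr^{-5}$, we reach a pair of words with $R=0$ by removing from each trajectory its initial word, its final incomplete block, and at most $r$ blocks at either end. The number of letters removed is at most $Cr$, except with probability $Ce^{-cr}$; for the last $r$ blocks this uses reversibility. Lemma~\ref{lem:score}(ii) now gives $\PP(R_n>Cr)\le Cr^{-5}$. As $0\le R_n\le Cn$ always, (i) follows.

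By (i) and the Borel--Cantelli lemma, $\gamma=\Psi_P-\Psi_Q$. Since $R\ge0$ under any coupling, $\gamma^\star\ge\Psi_P-\Psi_Q$. This proves (ii).

Finally, $F(X_{1:n})-n\Psi_P$ differs from $\sum_{i=1}^{z_1+1}(F(U_i)-\Psi_P|U_i|)$ by a term bounded in $L^1$. The summands are i.i.d.\ and centered, and the same holds for $Y$. So (iii) follows from (i), Wald's identity and Anscombe's central limit theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Take $\omega=01$. For a word $x$ with runs of lengths $l_1,l_2,\dots$, put
\[
G_1:=\sum_k\lfloor l_k/2\rfloor,\qquad G_2:=\sum_k(l_k-1),\qquad G:=(2-c)G_1+(c-1)G_2.
\]
Here $G_2$ counts the pairs of equal adjacent letters, and $G_1$ is the largest number of disjoint such pairs. An edit lowers $G_1$ by at most $1$. It lowers $G_2$ by at most $1$, or by at most $2$ if it is a substitution. So an edit lowers $G$ by at most its cost, and $F_0\ge G$.

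Conversely, a run of odd length $l$ is made alternating, with the same end letters, by $(l-1)/2$ substitutions. A run of even length $l$ is treated with $(l-2)/2$ substitutions and \emph{either} one deletion \emph{or} one insertion. The total cost is $G(x)$ in every case. Making the choice according to the sign of $\theta$ gives
\[
F_\theta(x)\le G(x)-|\theta|\,\#\{k:l_k\text{ is even}\}+O(1).
\]
Even runs have positive density under a positive kernel. Every positive kernel is therefore regular with price $0$, and $F_0=G+O(1)$.

Runs of the letter $a$ have density $\pi_P(a)(1-P(a,a))$ and geometric lengths. Hence
\[
\frac{G_1(X_{1:n})}n\to\sum_a\frac{\pi_P(a)P(a,a)}{1+P(a,a)},\qquad \frac{G_2(X_{1:n})}n\to\sum_a\pi_P(a)P(a,a).
\]
Thus $\Psi_P(0)=\psi(P)$, and similarly for $Q$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wass}]
\emph{(i)} For $\omega=b$, we have $F_\theta(x)=\sum_i\min\{c_{\sub}(x_i,b),\delta(x_i)+\theta\}$. So $\Psi_{P_0}$ has slope at least $\pi_{P_0}(a)>0$ throughout, and $P_0$ is regular with price $\delta(b)$. Theorem~\ref{thm:main} gives $\gamma(P,Q)=\pi_P(f)-\pi_Q(f)$ for the $1$-Lipschitz function $f=c_{\sub}(\cdot,b)$. This is at most $\Wd(\pi_P,\pi_Q)$, and \eqref{eq:bounds} gives equality.

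\emph{(ii)} By Kantorovich duality, some $1$-Lipschitz $f$ on $\Sigma$ satisfies $\pi_P(f)-\pi_Q(f)=\Wd(\pi_P,\pi_Q)$. We have $f(a)-f(b)<\delta(a)+\delta(b)$ for all $a,b$. After adding a constant, we may thus assume $|f|<\delta$.

The cost of an alignment is $\sum_if(X_i)-\sum_jf(Y_j)$ plus the sum of the non-negative reduced costs $\delta(a)-f(a)$, $\delta(b)+f(b)$ and $c_{\sub}(a,b)-f(a)+f(b)$ of its steps. Every gap has positive reduced cost, and so does some ordered pair of letters $(a,b)$. If $\gamma=\Wd$, optimal alignments therefore have $o(n)$ gaps and $o(n)$ aligned pairs equal to $(a,b)$.

Let $\kappa$ be the least entry of $P$ and $Q$, and fix the positions of the gaps. Each aligned pair after the first equals $(a,b)$ with conditional probability at least $\kappa^2$. If there are at least $n/2$ aligned pairs, fewer than $\kappa^2n/4$ of them equal $(a,b)$ with probability at most $Ce^{-cn}$. For small $\varepsilon$ and large $n$, there are at most $e^{cn/2}$ ways to place at most $\varepsilon n$ gaps. A union bound gives a contradiction.
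\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transition}]
By Theorem~\ref{thm:main}, the identity
\[
\gamma(P,Q)+\gamma(P',Q')=\gamma(P,Q')+\gamma(P',Q)
\]
holds on a non-empty open set of quadruples of positive kernels. If $\gamma$ were analytic, it would hold for all of them. Taking $(P',Q')=(Q,P)$ would give $2\gamma(P,Q)=\gamma(P,P)+\gamma(Q,Q)$. Let $\pi_P$ and $\pi_Q$ tend to point masses at distinct letters $a$ and $b$. By \eqref{eq:bounds}, the left side tends to $2c_{\sub}(a,b)>0$ and the right side tends to $0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:criterion}}
\label{ssec:criterion}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
In Steps 1--5, constants depend only on $\alpha,\eta,K,\lambda,A$, and $N$ is large in terms of these. Distances are in the supremum norm. The hypotheses are invariant under exchanging the coordinates and replacing $\alpha$ by $1-\alpha$, so what we prove for $U$ also holds for $V$. Set
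\begin{gather*}
n_0:=N,\qquad n_{k+1}:=\lceil n_k^{1.5}\rceil,\qquad m_k:=\lceil n_k^{1.1}\rceil,\\
\eta_0:=3\eta,\qquad\eta_{k+1}:=\eta_k-n_k^{-0.05},\qquad L:=\lceil3/\eta\rceil,\qquad A^*:=\max(A,2\cdot8^{120}).
\end{gather*}
Then $\eta_k\ge2\eta$ for all $k$, and $L\ge24$.

Let $g:\R\to\R$ give a height at each level. A path \emph{follows $g$ on $[s,s']$ within $r$} if its first level is in $[s-r,s]$, its last level is in $[s',s'+r]$, and its height is always within $r$ of $g$.

A point $z\in\Z^2$ is \emph{$k$-good} if each of the two lines through $z$ with slopes $\alpha\pm\eta_k$ is followed by a free path on $[\ell(z)-n_k,\ell(z)+n_k]$ within $n_k^{0.9}$. This event depends only on the $U_i$ with $-2n_k<i-z_1\le2n_k$ and the $V_j$ with $-2n_k<j-z_2\le2n_k$. Let $b_k$ be the probability that a given point is $k$-bad. We shall prove by induction that
\begin{equation}
\label{eq:induction}
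b_k\le n_k^{-14}\qquad\text{for all }k\ge0.
\end{equation}

\smallskip
\emph{Step 1: two constructions.} Write $n=n_k$. In both statements, $s$ and $s'$ are integers.

\smallskip
\noindent\textbf{(a) Following.} \emph{Let all difference quotients of $g$ be within $\eta_{k+1}$ of $\alpha$, and let $s\le s'$. Suppose that the lattice points with level in $[s,s']$ and height within $1$ of $g$ are $k$-good. Then a free path follows $g$ on $[s,s']$ within $2n$.}

\smallskip
For each level $s_i=s+in$ in $[s,s']$, take the lattice point of height $\lfloor g(s_i)\rfloor$. Let $\xi_i$ be a free path given by its goodness, for the slope $\alpha-\eta_k$ if $i$ is even and $\alpha+\eta_k$ if $i$ is odd. Both $\xi_i$ and $\xi_{i+1}$ are defined on $[s_i,s_{i+1}]$. We have $(\eta_k-\eta_{k+1})n=n^{0.95}>2n^{0.9}+2$. So for even $i$, the path $\xi_i$ is above $\xi_{i+1}$ at level $s_i$ and below it at level $s_{i+1}$. For odd $i$ the order is opposite. In both cases they meet between these levels. Switching at the successive meeting points gives the required path.

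\smallskip
\noindent\textbf{(b) Extending.} \emph{Let $\xi$ be a free path that ends at $z$ and spans at least $Ln$ levels. Let $\Lambda$ be a line through $z$ with slope within $\eta_{k+1}$ of $\alpha$, and let $s\ge\ell(z)$. Suppose that the lattice points with level in $[\ell(z)-Ln,s]$ and height within $2Ln$ of $\Lambda$ are $k$-good. Then some free path agrees with $\xi$ up to level $\ell(z)-Ln$, has height within $2Ln$ of $\Lambda$ from there on, and ends at a level in $[s,s+2n]$.}

\smallskip
Consider the chord of $\xi$ between the levels $\ell(z)-Ln$ and $\ell(z)$. One of the slopes $\alpha\pm2\eta$ differs from the slope of this chord by at least $2\eta$. Up to level $\ell(z)$, let $g$ be the line with that slope through the midpoint of the chord. Afterwards, let $g$ continue parallel to $\Lambda$. From level $\ell(z)-Ln$ on, $g$ is within $\frac32Ln$ of $\Lambda$. At the two ends of the chord, $g-\xi$ has opposite signs and absolute value at least $\eta Ln\ge3n$. The path given by (a) for $g$ on $[\ell(z)-Ln,s]$ therefore meets $\xi$ between these two levels. Switch to it. The same argument extends a free path backwards from its starting point.

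\smallskip
\emph{Step 2: the first scale.} Divide the levels $[-N,N]$ into at most $2\sqrt N$ intervals with integer lengths between $\sqrt N$ and $3\sqrt N$. On a line of slope $\alpha\pm3\eta$ through $0$, round down the height at each division point. The increments of the resulting lattice points are covered by (C1). Concatenated free paths between them follow the line within $3\sqrt N+1$. Thus $b_0\le4\sqrt N\,N^{-15}\le N^{-14}$.

In Steps 3--5 we assume \eqref{eq:induction} for the indices $0,\dots,k$.

\smallskip
\emph{Step 3: what the origin reaches.} Let $\mathcal G$ be the event that $0\to z$ for all $z$ as in (C1) and that, for $1\le l\le k$, all lattice points of $[-n_l^2,n_l^2]^2$ are $l$-good. A union bound gives $\PP(\mathcal G^c)\le N^{-10}$.

Let $z\in\Z^2$ have slope within $2\eta$ of $\alpha$, with $N\le\ell(z)<n_{k+1}^{1.2}$. We claim that, on $\mathcal G$,
\begin{equation}
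\label{eq:reach}
0\to z'\quad\text{for some $z'$ within distance $\ell(z)^{0.9}$ of $z$.}
\end{equation}
If $\ell(z)\le N^2$, take $z'=z$. Otherwise $n_l^{1.2}\le\ell(z)<n_{l+1}^{1.2}$ for some $1\le l\le k$. Start with a free path from $0$ to a lattice point of level $m_1\le N^2$ next to the segment $[0,z]$. Apply (b) at the scales $1,\dots,l$ in turn, always with the slope of $z$. At scale $i<l$, extend up to level $m_{i+1}$. At scale $l$, extend up to level $\ell(z)$. The points needed at scale $i$ lie in $[-n_i^2,n_i^2]^2$. The final endpoint is within $4Ln_l\le\ell(z)^{0.9}$ of $z$.

\smallskip
\emph{Step 4: negative moments.} We show that
\begin{equation}
\label{eq:moments}
\E\,S(U_{1:n})^{-120}\le A^*\qquad\text{for }1\le n\le n_{k+1}^{1.1}.
\end{equation}
Given $U$, the height $h_n$ is a stopping time for $V$. Concatenating free paths therefore gives
\begin{equation}
\label{eq:super}
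S(uu')\ge S(u)S(u').
\end{equation}

For an integer $d\ge N$, put $q=q_d:=\lceil d^{0.95}\rceil$ and $T=T_d:=\lceil d^{0.02}\rceil$. Consider the boxes
\[
B_t:=[d-q,d]\times[y_t,y_t+q],\qquad y_t:=\Bigl\lfloor\frac{\alpha d}{1-\alpha}\Bigr\rfloor+5Kqt,\qquad1\le t\le T.
\]
A box is \emph{reached} if $0\to z$ for one of its lattice points $z$. Call $d$ \emph{spreading} if, given $U$, all $T$ boxes are reached with probability at least $1/2$. This depends only on $U_{1:d}$. So the first non-spreading $d\ge N$, denoted by $\zeta$, is a stopping time for $U$. By \eqref{eq:reach}, on $\mathcal G$ all boxes are reached for all $N\le d\le n_{k+1}^{1.1}$. Markov's inequality gives
\begin{equation}
\label{eq:zeta}
\PP(\zeta\le n_{k+1}^{1.1})\le\PP\bigl(\PP(\mathcal G^c\mid U)>1/2\bigr)\le2N^{-10}.
\end{equation}

Let $d$ be spreading. Put $S_+:=S(U_{1:d+1})$ and $S_-:=\min_{d-q\le i\le d}S(U_{i+1:d+1})$. We claim that
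\begin{equation}
\label{eq:gain}
S_+\ge\tfrac18\min(1,TS_-).
\end{equation}
To prove this, condition on $U$. If $B_t$ is reached, let $(i_t,j_t)$ be its lowest reached point, the leftmost one in case of a tie. Define
\[
x_t:=\inf\{h:(i_t,j_t)\to(d+1,j_t+h)\}-K(d+1-i_t).
\]
Say that attempt $t$ \emph{succeeds} if $x_t\le q$. This is decided by the $V_j$ with $j\le y_t+5Kq$. Let $E_t$ be the event that $B_1,\dots,B_t$ are reached and that attempts $1,\dots,t-1$ fail. The event $E_t\cap\{(i_t,j_t)=(i,j)\}$ is determined by $V_{1:j}$. Hence
\begin{equation}
\label{eq:attempt}
S_-\PP(E_t)\le\PP(E_t,\,x_t\le q)+\E\bigl[e^{-\lambda x_t};\,E_t,\,x_t>q\bigr].
\end{equation}
By the choice of $K$, we have $j_t\le Ki_t-q$, and so $h_{d+1}-K(d+1)\le x_t-q$. This has two consequences. First, the last term of \eqref{eq:attempt} is at most $e^{-\lambda q}S_+$. Second, the probability that some attempt succeeds is at most $S_+$, so that $\PP(E_t)\ge\frac12-S_+$. The events $E_t\cap\{x_t\le q\}$ are disjoint. Summing \eqref{eq:attempt} over $t$ therefore yields
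\[
TS_-\bigl(\tfrac12-S_+\bigr)\le S_++Te^{-\lambda q}S_+\le2S_+.
\]
So either $S_+\ge1/4$ or $S_+\ge TS_-/8$, which proves \eqref{eq:gain}.

We now prove \eqref{eq:moments} by induction on $n$. For $n\le N$ it follows from (C2). Let $n>N$, and set
\[
\Xi:=\sum_{d=N}^{n-1}T_d^{-120}\sum_{i=d-q_d}^{d}S(U_{i+1:d+1})^{-120}.
\]
All strings in this sum have length less than $n$. The induction hypothesis gives
\[
\E\,\Xi\le CA^*\sum_{d\ge N}d^{\,0.95-2.4}\le CN^{-0.45}.
\]
Let $\tau:=\min(\zeta,n)$. If $\zeta>N$, then $\tau-1$ is spreading, and \eqref{eq:gain} gives $S(U_{1:\tau})^{-120}\le8^{120}(1+\Xi)$. Split the string at $\tau$ by \eqref{eq:super}. If $\tau<n$, the remaining symbols are fresh and contribute a factor at most $A^*$ in conditional expectation. Therefore
\begin{align*}
\E\,S(U_{1:n})^{-120}\le{}&A^*\,\E\bigl[S(U_{1:N})^{-120};\,\zeta=N\bigr]\\
&+8^{120}\bigl(1+A^*\PP(\zeta<n)+A^*\E\,\Xi\bigr).
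\end{align*}
By the Cauchy--Schwarz inequality, (C2) and \eqref{eq:zeta}, the first term is at most $A^*(2AN^{-10})^{1/2}$. The right side is thus at most $8^{120}+CN^{-0.45}\le A^*$. This proves \eqref{eq:moments}.

\smallskip
\emph{Step 5: the next scale.} Write $n=n_k$ and $n'=n_{k+1}$. Let $\Lambda$ be one of the two lines through $0$ with slopes $\alpha\pm\eta_{k+1}$. We discard two unlikely events and then follow $\Lambda$.

The first event is that $[-2n',2n']^2$ contains two $k$-bad points that differ by more than $4n$ in both coordinates. By independence, its probability is at most $(4n'+1)^4b_k^2\le Cn^{-22}$.

Outside this event, the bad points of the square lie in a single strip $\{|z_1-i|\le8n\}$ or $\{|z_2-i|\le8n\}$, where $i$ is an integer and $|i|\le2n'$. Indeed, suppose that two bad points have first coordinates more than $8n$ apart. Their second coordinates then differ by at most $4n$. Every bad point is more than $4n$ from one of these two in the first coordinate, hence within $4n$ of it in the second. This gives a horizontal strip. If there are no two such points, there is a vertical strip.

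For each integer $|i|\le2n'$, let $z^i$ be the point of $\Lambda$ in column $i$. A \emph{hole at $i$} is a free path from column $i-5Ln$ to column $i+5Ln$ whose heights are within $n^{1.3}$ of that of $z^i$. Let $u$ be the string between these columns. By \eqref{eq:moments}, $S(u)\ge2n^{-0.2}$ except with probability $Cn^{-24}$. In that case, from any given row, $u$ is crossed within $10KLn+n$ rows with conditional probability at least $S(u)-e^{-\lambda n}\ge n^{-0.2}$. There is room for $\lceil n^{0.25}\rceil$ independent attempts. So a hole at $i$ is missing with probability at most $Cn^{-24}+\exp(-n^{0.05})$.

The second event is that a hole is missing at some $i$, for vertical strips or, symmetrically, for horizontal ones. Its probability is at most $Cn^{-22.5}$.

Suppose that neither event occurs, and that the strip is vertical, with center $i$. Put $\rho:=\lceil n^{1.32}\rceil$. If $|\ell(z^i)|>n'+\rho$, then (a) applies to $\Lambda$ on $[-n',n']$. Otherwise take a hole at $i$. Using (b), extend it parallel to $\Lambda$, forwards to level $n'+2\rho$ and backwards to level $-n'-2\rho$. The points needed lie in the square, and their first coordinates differ from $i$ by at least $2Ln>8n$. So they are $k$-good.

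In both cases a free path follows $\Lambda$ on $[-n',n']$ within $3\rho\le(n')^{0.9}$. Horizontal strips are handled symmetrically. Summing over the two lines gives $b_{k+1}\le Cn^{-22}\le(n')^{-14}$. This completes the proof of \eqref{eq:induction}.

\smallskip
\emph{Step 6: approaching both corners.} By enlarging the constant in the statement, we may assume that $r\ge N^{1.2}$. Define $l_0$ by $n_{l_0}^{1.2}\le r<n_{l_0+1}^{1.2}$. Call a point \emph{$l$-inner} if all the symbols that decide its $l$-goodness are among $U_{1:z_1}$ and $V_{1:z_2}$.

The probability that some $l$-inner point within $n_l^2$ of $0$ is $l$-bad is at most $(n_l^2+1)^2b_l$. The same bound holds at the corner $z$. Indeed, reversing both strings moves the event to the corner $0$, with the symbols read backwards, and reading an i.i.d.\ string backwards preserves its law. Note that $r\le n_{l_0}^2$. So outside an event of probability $Cn_{l_0}^{-10}\le Cr^{-5}$, for every $l\ge l_0$, all $l$-inner points within $n_l^2$ of $0$ or of $z$ are $l$-good.

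Assume this, and let $z$ satisfy the conditions of the statement. Define $l_1\ge l_0$ by $n_{l_1}^{1.2}\le\ell(z)<n_{l_1+1}^{1.2}$. By (a) at scale $l_1$, follow the line through $0$ and $z$ on $[m_{l_1},\ell(z)-m_{l_1}]$. Then, for $l=l_1-1,\dots,l_0$, extend the path by (b) at scale $l$ up to level $\ell(z)-m_l$, along the line from its current endpoint to $z$.

Scale $l$ changes the slope of the direction to $z$ by at most $Cn_l/m_l\le Cn_l^{-0.1}$. These changes add up to less than $\eta$, so all lines used have admissible slopes. The points needed at scale $l$ are within $n_l^2$ of $z$. They are $l$-inner, since they are at distance at least $cm_l-Cn_l>2n_l$ from the sides of $[0,z_1]\times[0,z_2]$.

Extend backwards towards $0$ in the same way. The endpoints $z',z''$ of the resulting free path lie in the rectangle, and both $\ell(z')$ and $\ell(z-z'')$ are at most $m_{l_0}\le r$.
\end{proof}

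\end{document}
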